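# Sharp Probabilistic Safety Guarantees for End-to-End Imitation Learning without Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imitation learning (IL) produces controllers that are accurate on average, whereas safety proofs based on control barrier functions (CBFs) need accuracy at every boundary state. We determine how much safety average accuracy can provide when the sensor and the learned controller are only measurable. We consider undisturbed analytic control-affine systems with bounded inputs, a compact safe set, an expert with a strict CBF margin, and the Lie algebra rank condition near the boundary. Suppose that the mean squared imitation error on a fixed collar of the boundary is $\varepsilon$. We show that, with a small input dither and averaging of the controller's outputs, the probability of crossing the collar by time $T$ is at most $CT\exp(-c\,\varepsilon^{-1/(Q-1)})$. Here $Q$ is an integer computed from Lie brackets of the dynamics. If the collar is thin and no constant input is safe on the whole boundary, no implementation achieves a better power of $\varepsilon$. In that case, for a fixed horizon and realizable classes of bounded size, $\Theta(\log^Q(1/\delta))$ demonstrations at chosen states are sufficient for failure probability $\delta$, and necessary in the worst case. The exponent is $Q=2$ for an inverted pendulum and $Q=4$ for a car.

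## I. Introduction

Controllers that map images directly to inputs are now routinely trained by imitating an expert. Their quality is measured by an average loss, but their use in safety-critical systems requires failure probabilities far smaller than any loss that can be measured. The goal of this paper is to find the best possible relationship between these two quantities.

Control barrier functions certify safety through an inequality at the boundary of a safe set [2], and input-to-state safety (ISSf) describes how that set expands under bounded input errors [3]. Learned components are usually brought into this theory through uniform error bounds, obtained from dense sampling and smoothness [4], [5]. For Lipschitz closed loops, a Lyapunov inequality may also fail on a set of small volume [6], [7]. The argument of [6], which compares that volume with the volume of a tube around a trajectory, is a deterministic precursor of ours.

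Within IL, Cosner, Yue and Ames [1] showed that demonstrations on the boundary alone can transfer ISSf from a robust expert to an end-to-end controller. Their theorem uses a grid of demonstrations and a Lipschitz constant of the network composed with the camera. They note that such constants may be impractical to find and use. Bounds that use an average loss instead give a failure probability proportional to that loss [8]–[11], and so call for order $1/\delta$ samples to reach failure probability $\delta$. The recent barrier and Lyapunov results of this kind also assume that the data cover the deployed trajectories [10], [11]. Noise injection during data collection [12] or execution [13] limits compounding errors under stability assumptions. These results leave open how much safety average accuracy near the boundary can provide by itself.

This paper answers that question for undisturbed analytic systems with bounded inputs. We assume a compact safe set, a strict expert margin and the Lie algebra rank condition near the boundary. As in [1], demonstrations can be requested at chosen states.

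- **Safety transfer (Theorem 1).** A randomized sample-and-hold implementation turns average error $\varepsilon$ on a fixed boundary collar into a failure rate $C\exp(-c\,\varepsilon^{-1/(Q-1)})$, from every safe initial state. It needs no state measurement, no continuity of the camera or network, and no accuracy in the interior.
- **Sample complexity (Corollary 1).** For a finite class $\mathcal H$ that realizes the expert, $O(\log(|\mathcal H|/\delta)\log^{Q-1}(T/\delta))$ offline demonstrations suffice over a horizon $T$.
- **Optimality (Theorem 2).** For thin collars, if no constant input is safe on the whole boundary, neither the power of $\varepsilon$ nor the power of $\log(1/\delta)$ can be improved. This holds even with adaptive demonstrations, unlimited memory and any frame rate.

Correcting a mostly correct function by evaluating it at random points is the idea behind program self-correction [14] and randomized smoothing [15], and dither is classical in control [16]. Here the evaluation points must be reached physically, with bounded inputs. The dynamics limit how quickly the state can be randomized, and this limit produces the exponent $Q$.

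## II. Problem Setup

We consider the control-affine system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m, \tag{1}$$

where $n\ge2$, the maps $f$ and $g$ are real analytic, and $U$ is compact and convex with nonempty interior. Some coordinates may be angles. Positive constants $c,C$ may change from line to line. They never depend on the sensor or the learned controller.

### A. Imitation Learning

A sensor returns a frame $y=o(x)$. It is measurable and may involve noise that is drawn independently for each frame. The expert is a measurable map $k:\mathbb R^n\to U$, and a demonstration at $x$ is the pair $(o(x),k(x))$. A *learned controller* $k_\theta$ is a measurable map from frames to $U$. Behavioral cloning selects it from a class $\mathcal H$ by solving

$$\min_{k_\theta\in\mathcal H}\ \frac1N\sum_{i=1}^N\|k_\theta(o(x_i))-k(x_i)\|^2. \tag{2}$$

An *end-to-end controller* is any causal rule that produces a measurable $U$-valued input from past frames and private randomness. It chooses when to take frames, finitely many in each bounded interval. It may have memory and may know the model, but it is not told the initial state.

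### B. Safety and Control Barrier Functions

Let $h:\mathbb R^n\to\mathbb R$ be continuously differentiable, and write $\dot h(x,u)=L_fh(x)+L_gh(x)u$. The safe set, its expansion by $w>0$, and the collar between them are

$$\mathcal C=\{h\ge0\},\qquad \mathcal C_w=\{h\ge-w\},\qquad \mathcal S_w=\{-w\le h\le0\}.$$

**Assumption 1 (Robust expert).** The set $\mathcal C$ is nonempty, and there are $\bar w,a>0$ such that $\mathcal C_{\bar w}$ is compact and $\dot h(x,k(x))\ge a$ on $\mathcal S_{\bar w}$.

The robust expert of [1] has such a margin wherever its program is feasible with a positive offset $a$. Assumption 1 implies $\nabla h\ne0$ on $\mathcal S_{\bar w}$, so $cw\le\operatorname{vol}(\mathcal S_w)\le Cw$ for $w\le\bar w$. Let $M\ge a$ bound $|\dot h|$ on $\mathcal C_{\bar w}\times U$, and let $G>0$ bound $\|L_gh\|$ on $\mathcal C_{\bar w}$.

A frame taken at $x$ is a *violation* if $\dot h(x,k_\theta(o(x)))<a/2$. For $x$ uniform on $\mathcal S_w$, define

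$$\mathcal V_w=\mathbb P(\text{violation}),\qquad \mathcal L_w=\mathbb E\|k_\theta(o(x))-k(x)\|^2 .$$

A violation requires an input error larger than $a/(2G)$, so Markov's inequality gives

$$\mathcal V_w\le(2G/a)^2\mathcal L_w. \tag{3}$$

## III. Robust Safety

In this section we define the safety notion that we use and the exponent $Q$. We then show that random inputs keep the state from concentrating on sets of small volume.

### A. Input-to-State Safety in Probability

ISSf asks that an expanded set $\mathcal C_w$ be invariant. We instead bound the probability of leaving it.

**Definition 1 (Risk).** The risk of an end-to-end controller from $x_0\in\mathcal C$ is

$$\mathcal R_w(T,x_0)=\mathbb P\big(x(t)\notin\mathcal C_w\text{ for some }t\le T\big).$$

For a learning algorithm, the *total risk* also averages over the randomness of training.

### B. Bracket Dimension

Let $X_0=f$ and let $X_1,\dots,X_m$ be the columns of $g$. A *bracket of length $j$* is a vector field $[X_{i_1},[\dots,[X_{i_{j-1}},X_{i_j}]\dots]]$. The $X_i$ themselves have length one.

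**Definition 2 (Homogeneous dimension).** Let $Q(x)$ be the smallest total length of $n$ brackets that are linearly independent at $x$, with $Q(x)=\infty$ if there are none. Set

$$Q=\min_{x\in\mathbb R^n}Q(x),\qquad \bar Q=\sup_{x\in\mathcal S_{\bar w}}Q(x).$$

**Assumption 2 (Rank condition).** The open set $\mathcal O=\{x:Q(x)<\infty\}$ contains $\mathcal S_{\bar w}$.

This is the usual accessibility rank condition. The function $Q(\cdot)$ is upper semicontinuous, so $2\le n\le Q\le\bar Q<\infty$. Let $D(x)$ be the sum of the squared determinants of all $n$-tuples of brackets of total length $Q$. Then $D$ is a nonzero analytic function, and $D(x)\ne0$ exactly when $Q(x)=Q$.

We use two published results.

**Fact 1 ([17]).** Call a set *definable* if it is built from semialgebraic sets and graphs of analytic functions restricted to compact boxes, using finitely many unions, products, complements and projections.

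- The fibers of a definable map have a uniformly bounded number of connected components.
- Definable maps do not increase dimension. If all fibers have dimension at most $e$, the dimension of the domain exceeds that of the image by at most $e$.
- A definable subset of $\mathbb R^j$ has measure zero if and only if its dimension is less than $j$.

**Fact 2 ([18]).** Let $d(x,y)$ be the infimum of the times needed to steer $x$ to $y$ along $\dot x=\sum_{i=0}^m b_i(t)X_i(x)$ with $\|b(t)\|\le1$. This distance induces the usual topology on $\mathcal O$. For $x$ in a compact subset of $\mathcal O$ and small $r$, the volume of the open ball $B(x,r)$ is comparable to

$$\sum|\det(Y_1,\dots,Y_n)(x)|\,r^{\text{total length}},$$

summed over tuples of brackets up to a fixed length. In particular,

$$\operatorname{vol}B(x,r)\le Cr^Q,\qquad \operatorname{vol}B(x,2r)\le C\operatorname{vol}B(x,r). \tag{4}$$

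By the second inequality, for fixed $L$ and small $r$, an $r$-separated subset of $B(x,Lr)$ has boundedly many points.

### C. Spreading Properties

For $z\in\mathbb R^{1+m}$, let $e^{z\cdot X}$ be the time-one flow of $\sum_i z^iX_i$. Holding the input $u$ for a time $\tau$ corresponds to $z=\tau(1,u)$. Write

$$F(x,z_1,\dots,z_\ell)=e^{z_\ell\cdot X}\circ\dots\circ e^{z_1\cdot X}(x).$$

A random vector in $\mathbb R^{1+m}$ is *$A$-spread* if it lies in $[-A,A]^{1+m}$ and has density at most $A$. Throughout, $\varphi:\mathbb R^n\to[0,1]$ is an arbitrary measurable function.

**Lemma 1.** Let $\mathcal X$ be compact, let $q$ be an integer with $Q(x)\le q$ on $\mathcal X$, and let $\ell=2q$.

(a) There is a cube $Z$ centered at $0$ such that, for each $x\in\mathcal X$, the map $F(x,\cdot)$ is analytic on $Z$ and $F(x,Z)$ has nonempty interior.

(b) For all $A,p>0$ there is $C$ such that, for $x\in\mathcal X$, $0<\Delta\le1/C$ and independent $A$-spread $z_1,\dots,z_\ell$,

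$$\mathbb E\,\varphi(F(x,\Delta z))\le p+C\Delta^{-q}\int\varphi .$$

*Proof.* Flows of analytic vector fields depend analytically on their data, so $F$ is analytic near $\mathcal X\times\{0\}$. By compactness it suffices to treat $x$ near a fixed $x^*\in\mathcal X$. Choose brackets $Y_1,\dots,Y_n$ that are independent at $x^*$ and have total length $q^*\le q$.

For $Y=[X_{i_1},[\dots,X_{i_j}]\dots]$, put

$$P_t=e^{t_{j-1}X_{i_{j-1}}}\circ\dots\circ e^{t_1X_{i_1}},\qquad W_{t,s}=P_t^{-1}\circ e^{sX_{i_j}}\circ P_t .$$

Then $W_{t,0}$ is the identity, and $V(t)=\partial_sW_{t,s}|_{s=0}$ is the pullback of $X_{i_j}$ by $P_t$. Hence $\partial_{t_1}\cdots\partial_{t_{j-1}}V(0)=Y$.

Compose these maps for $Y_1,\dots,Y_n$, with separate variables $(t^i,s_i)$ for each. This uses $2q^*-n\le\ell$ flows. It is therefore a restriction of $F$ in which $s_1,\dots,s_n$ are $n$ of the coordinates of $z$. Let $J(x,z)=\det\partial F/\partial(s_1,\dots,s_n)$. On this restriction, at $s=0$,

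$$J=\det\big(V_1(t^1),\dots,V_n(t^n)\big)(x).$$

Differentiating once in each of the $e=q^*-n$ variables $t$, at $t=0$, gives $\det(Y_1,\dots,Y_n)(x)$. So for $x$ near $x^*$, some Taylor coefficient of $J(x,\cdot)$ of order $e$ is bounded away from zero. This proves (a).

On the support of $z$, Taylor's theorem gives $\Delta^{-e}J(x,\Delta z)=\Pi_{x,\Delta}(z)+O(\Delta)$. The polynomial $\Pi_{x,\Delta}$ has degree at most $e$ and a coefficient bounded away from zero. For such polynomials, the measure of $\{|\Pi|\le2\eta\}$ in a fixed cube tends to zero uniformly as $\eta\to0$. Indeed, normalized polynomials of bounded degree form a compact set, and each has a null zero set. Thus there is $\eta>0$ such that, for all small $\Delta$,

$$\mathbb P\big(|J(x,\Delta z)|<\eta\Delta^e\big)\le p .$$

Now fix the coordinates of $z$ other than $s$. Outside this event, the map $s\mapsto F(x,\Delta z)$ has Jacobian at least $\eta\Delta^{e+n}=\eta\Delta^{q^*}$ in absolute value. Preimages with nonzero Jacobian are isolated, so their number is uniformly bounded by Fact 1. The area formula bounds the remaining part of the expectation by $C\Delta^{-q^*}\int\varphi\le C\Delta^{-q}\int\varphi$. $\square$

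The next lemma treats a whole path. If the path makes steady progress, each piece of volume can affect only boundedly many of its steps.

**Lemma 2.** Let $\mathcal X,q,A$ be as in Lemma 1 and let $b,\gamma\in(0,1)$. There is $c>0$ with the following property. Let $0<\Delta\le c$ and $L\ge1/c$, fix $x_0\in\mathcal X$, and let $x_j=e^{\Delta z_j\cdot X}(x_{j-1})$ for $1\le j\le L$, with independent $A$-spread $z_j$. Suppose that for some measurable function $\psi$, almost surely,

$$x_j\in\mathcal X,\qquad b\Delta\le\psi(x_j)-\psi(x_{j-1})\le\Delta/b\qquad(1\le j\le L). \tag{5}$$

Given the path, flag each $j\ge1$ independently with probability $\varphi(x_j)$. If $\int\varphi\le cL\Delta^q$, then the probability of more than $\gamma L$ flags is at most $e^{-cL}$.

*Proof.* Let $I_j$ indicate a flag, let $\mathcal F_j$ be the history up to step $j$, and set $p=\gamma/(16\ell)$. For $0\le j\le L-\ell$, define

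$$\mu_j=\int\varphi(y)\,\mathbf 1\{|\psi(y)-\psi(x_j)|\le\ell\Delta/b\}\,dy .$$

By (5), the point $x_{j+\ell}$ lies in this slab. Lemma 1, applied to the restriction of $\varphi$ to the slab, gives

$$p_j:=\mathbb E[I_{j+\ell}\mid\mathcal F_j]\le p+C\Delta^{-q}\mu_j .$$

The values $\psi(x_j)$ are $b\Delta$-separated, so each $y$ lies in at most $2\ell/b^2+1$ slabs. Hence $\sum_j\mu_j\le C\int\varphi$. For small $c$, it follows that $\sum_jp_j\le2pL$ almost surely.

We have $\mathbb E[e^{I_{j+\ell}}\mid\mathcal F_j]\le e^{2p_j}$. So along each residue class of $j$ modulo $\ell$, the exponential of the partial sums of $I_{j+\ell}-2p_j$ is a supermartingale. The number $S$ of flags in that class therefore satisfies $\mathbb Ee^S\le e^{4pL}$.

For small $c$ we have $\ell\le\gamma L/2$. If there are more than $\gamma L$ flags, some class then has $S\ge\gamma L/(2\ell)$. By Markov's inequality, this has probability at most $\ell e^{-\gamma L/(4\ell)}\le e^{-cL}$. $\square$

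## IV. Main Result

In this section we define the implementation, prove its safety guarantee, and show that the guarantee is optimal.

**Definition 3 (Dither-and-average implementation).** Fix $\sigma,\rho\in(0,1/2]$, an integer $K\ge1$, and a *probe* $(\lambda_r,v_r)_{r=1}^R$ with $\lambda_r>0$ and $v_r+\rho[-1,1]^m\subset U$. The controller stores one vector $\bar u\in U$, initially arbitrary, and runs in *epochs*. An epoch has $R$ blocks of $K$ steps. In each step of block $r$, the controller draws $(\zeta,\xi)$ uniformly from $[-1,1]\times[-1,1]^m$ and applies

$$u=(1-\sigma)\bar u+\sigma(v_r+\rho\xi)\quad\text{for a time}\quad(1+\rho\zeta)\lambda_r/K. \tag{6}$$

It then takes a frame and evaluates $k_\theta$. At the end of the epoch, $\bar u$ is replaced by the mean of the $RK$ outputs.

An epoch lasts between $\Lambda/2$ and $3\Lambda/2$, where $\Lambda=\sum_r\lambda_r$.

**Remark 1.** During an epoch, the network cannot steer the state toward its own errors. The probe keeps the state moving, and the fine dither randomizes its path. The random holding times make the drift $f$ an additional source of randomness.

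**Theorem 1 (Safety transfer).** Let Assumptions 1 and 2 hold, and let $0<w\le\bar w$ and $0<\varepsilon\le1$. For each bound below there is a choice of parameters in Definition 3 such that the bound holds for every sensor and learned controller with $\mathcal V_w\le\varepsilon$, every $x_0\in\mathcal C$ and every $T>0$.

(i) With $c,C$ depending on $w$ but not on $\varepsilon$ or $T$,

$$\mathcal R_w(T,x_0)\le CT\exp\big(-c\,\varepsilon^{-1/(Q-1)}\big). \tag{7}$$

(ii) With $c,C$ also independent of $w$,

$$\mathcal R_w(T,x_0)\le C\,\frac Tw\exp\big(-c\,w\,\varepsilon^{-1/(\bar Q-1)}\big). \tag{8}$$

The parameters and constants depend on the expert only through its margin $a$.

By (3), the theorem also holds with $\mathcal L_w$ in place of $\mathcal V_w$. Bound (8) has the form of an ISSf estimate in which the average loss is the disturbance: up to a logarithm, an expansion of order $\varepsilon^{1/(\bar Q-1)}$ suffices.

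We first analyze one epoch. Given its path, flag each frame independently with probability $\varphi(x)$, where $x$ is the state at which the frame is taken. Call the epoch *faulty* if it has more than $3\gamma RK$ flags.

**Proposition 1.** Let Assumptions 1 and 2 hold, and fix $\sigma\in(0,1/2]$ and $\gamma\in(0,1)$.

(a) Let $\mathcal X\subset\mathcal O$ be compact and let $H>0$. There are a probe with $\Lambda\le H$ and constants $\rho,c>0$ such that the following holds. If $K\ge1/c$ and $\int\varphi\le cK^{1-Q}$, an epoch started from any $(x,\bar u)\in\mathcal X\times U$ is faulty with probability at most $e^{-cK}$.

(b) There are $v_1,\dots,v_R$ and $\rho,c>0$ such that the following holds for every $0<H\le c$, with $\lambda_r=H/R$. If $K\ge1/c$ and $\int\varphi\le cH^{\bar Q}K^{1-\bar Q}$, an epoch whose path is certain to stay in $\mathcal S_{\bar w}$ is faulty with probability at most $e^{-cK}$.

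*Proof of (a).* Put $\Psi(y,u)=D(y)\|f(y)+g(y)u\|^2$. Where $\Psi\ne0$, the state moves and $Q(y)=Q$.

*Step 1: Choosing the probe.* We use a dimension count in the style of Sontag [19]. Enlarge $\mathcal X$ to a finite union of closed boxes in $\mathcal O$, let $U^+\supset U$ be a box, and set $\mathcal P=\mathcal X\times U^+$. Take a compact neighborhood $\mathcal X^+\subset\mathcal O$ of $\mathcal X$, and let $\ell,Z$ be given by Lemma 1(a) for $\mathcal X^+$. For $(x,\bar u)\in\mathcal P$, define the nominal path by

$$y_0=x,\qquad u_r=(1-\sigma)\bar u+\sigma v_r,\qquad y_r=e^{\lambda_r(1,u_r)\cdot X}(y_{r-1}).$$

Decrease $H$ so that all nominal paths stay in $\mathcal X^+$ and every $\ell$-tuple of increments $\lambda_r(1,u_r)$ lies in $Z$. Fix $R\ge\ell(n+m+1)/\gamma$ and a closed box $\Omega\subset(0,H/R]\times\operatorname{Int}U$ with nonempty interior. We choose the probe in $\Omega^R$. Call block $r$ *degenerate* if $\Psi(y_r,u_r)=0$.

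Let $r\ge\ell$, and fix $(x,\bar u)$ and the first $r-\ell$ pairs of the probe. Both factors of $\Psi(y_r,u_r)$ are analytic in the next $\ell$ pairs, and neither vanishes identically:

- By Lemma 1(a), $D\circ F(y_{r-\ell},\cdot)$ is a nonzero analytic function on $Z$. The map $(\lambda,v)\mapsto\lambda(1,(1-\sigma)\bar u+\sigma v)$ is open for $\lambda>0$, so $D(y_r)$ is not identically zero.
- The velocity at $y_r$ vanishes only if $f(y_{r-1})+g(y_{r-1})u_r=0$. This cannot hold for an open set of $v_r$, because $f$ and $g$ do not both vanish at a point of $\mathcal O$.

So the zero set of $\Psi(y_r,u_r)$ in $\Omega^\ell$ has codimension at least one.

Now take $n+m+1$ indices $r\ge\ell$ from one residue class modulo $\ell$. Their windows of $\ell$ pairs are disjoint. Apply the fiber dimension bound of Fact 1 to each window in turn. It shows that the definable subset of $\mathcal P\times\Omega^R$ on which all these blocks are degenerate has dimension at most

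$$(n+m)+\dim\Omega^R-(n+m+1)<\dim\Omega^R .$$

Its projection to $\Omega^R$ is therefore null. Choose the probe outside the finitely many such projections. Then, for every $(x,\bar u)\in\mathcal P$, at most $\ell+\ell(n+m)\le\gamma R$ blocks are degenerate.

*Step 2: Obtaining progress.* Fix $(x^*,\bar u^*)\in\mathcal X\times U$, and parametrize each block of its nominal path by $s\in[0,1]$. On a nondegenerate block, $\Psi$ is analytic in $s$ and nonzero at $s=1$, so it has finitely many zeros. We can therefore choose finitely many disjoint closed intervals, of total length greater than $1-\gamma$, on each of which $D\ne0$ and some linear function $\psi$ satisfies $d\psi/ds>0$.

Parametrize step $j$ of the actual block by $s\in[(j-1)/K,j/K]$. The actual path solves

$$dx/ds=\lambda_r(1+\rho\zeta)\big(f(x)+g(x)u\big).$$

By Grönwall's inequality, it differs from the nominal path, in position and in velocity, by $O(\rho+\|x-x^*\|+\|\bar u-\bar u^*\|)$, where $(x,\bar u)$ is its starting pair. This holds for every $K$ and every realization of the dither.

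So for all small $\rho$ and all starting pairs near $(x^*,\bar u^*)$, the actual path on each chosen interval stays in a fixed compact subset of $\{D\ne0\}$ and satisfies $b\le d\psi/ds\le1/b$ for some $b\in(0,1)$. Finitely many such neighborhoods cover $\mathcal X\times U$. Fix $\rho>0$ small enough for all of them and for Definition 3.

*Step 3: Counting flags.* A step is the flow $e^{z\cdot X/K}$ with $z=\lambda_r(1+\rho\zeta)(1,u)$. The map $(\zeta,\xi)\mapsto z$ is injective with Jacobian at least $\lambda_r\rho(\lambda_r\sigma\rho/2)^m$. Hence $z$ is $A$-spread for some $A$ independent of $K$ and $\bar u$.

For large $K$, each chosen interval contains a number $L$ of whole steps that is at least a fixed multiple of $K$. Apply Lemma 2 to these steps, conditionally on the past, with $q=Q$ and $\Delta=1/K$. A union bound shows that, with probability at least $1-e^{-cK}$, the intervals contain at most $\gamma RK$ flags in total. For large $K$, at most $\gamma RK$ other steps lie in nondegenerate blocks. At most $\gamma RK$ steps lie in degenerate blocks. $\square$

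*Proof of (b).* Take $R\ge(m+1)/\gamma$ points $v_r\in\operatorname{Int}U$, any $m+1$ of which are affinely independent. By equivalence of norms, there is $\kappa>0$ such that every affine function $\chi$ satisfies $|\chi(v_r)|\ge\kappa\max_U|\chi|$ for all but at most $m$ indices.

For the starting pair $(x,\bar u)$, take $\chi(v)=\dot h(x,(1-\sigma)\bar u+\sigma v)$. Since

$$\chi(k(x))-(1-\sigma)\chi(\bar u)=\sigma\dot h(x,k(x))\ge\sigma a,$$

we have $\max_U|\chi|\ge\sigma a/2$. For small $H$ and $\rho$, uniform continuity shows that, in all but $m$ blocks, $\dot h$ has constant sign and $|\dot h|\ge\kappa\sigma a/4$.

Apply Lemma 2 to each such block with $\mathcal X=\mathcal S_{\bar w}$, $q=\bar Q$, $\psi=\pm h$, $L=K$ and $\Delta=H/K$. Here $z=(1+\rho\zeta)(1,u)/R$, so $A$ and $b$ do not depend on $H$. The other blocks contain at most $mK\le\gamma RK$ frames, and a union bound finishes the proof. $\square$

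*Proof of Theorem 1.* Take $\sigma=3\gamma=a/(16M)$; smaller values also work. Choose $H\le w/(12M)$ so small that, for each fixed $u\in U$, the value $\dot h(\cdot,u)$ varies by at most $a/8$ along any trajectory in $\mathcal C_{\bar w}$ of duration $4H$. Use a probe with $\Lambda\le H$. Then $h$ changes by at most $w/6$ in an epoch.

Let $\mathcal X=\{-w/2\le h\le-w/6\}$. An epoch started in $\mathcal X$ stays in $\mathcal S_w$. Let $\varphi(x)$ be the probability of a violation at $x$ for $x\in\mathcal S_w$, and zero elsewhere. Then $\int\varphi\le Cw\varepsilon$. In such an epoch the violations are flags in the sense of Proposition 1, because sensor noise does not affect the path until the next epoch.

Suppose that $h$ first reaches $-w/2$ at time $t^*$. This cannot happen in the first epoch, and the epoch preceding the one that leads up to $t^*$ must have started in $\mathcal X$. We claim that this preceding epoch was faulty.

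If it was not, then its states $x_j$ and network outputs $\hat u_j$ satisfy

$$\frac1{RK}\sum_j\dot h(x_j,\hat u_j)\ge\frac a2-3\gamma\Big(\frac a2+M\Big)\ge\frac{3a}8 .$$

Since $\dot h$ is affine in the input, the choice of $H$ gives $\dot h(x(t),\bar u)\ge a/4$ during the following epoch, up to $t^*$. By (6),

$$\dot h(x(t),u(t))\ge a/4-2\sigma M\ge a/8>0 .$$

So $h$ cannot decrease to $-w/2$ in that epoch, which proves the claim.

At most $2T/\Lambda$ epochs are completed by time $T$. Whenever Proposition 1 applies, conditioning on the start of each epoch gives

$$\mathcal R_w(T,x_0)\le(2T/\Lambda)e^{-cK}.$$

For (i), use Proposition 1(a) with $K=\lfloor c'\varepsilon^{-1/(Q-1)}\rfloor$ and $c'$ small. For (ii), use Proposition 1(b) with $\Lambda=H$ a small fixed multiple of $w$ and $K=\lfloor c'w\varepsilon^{-1/(\bar Q-1)}\rfloor$. If this $K$ is too small for the proposition, the bounds hold trivially for large $C$, because leaving $\mathcal C_w$ takes time at least $w/M$. $\square$

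The theorem turns an elementary generalization bound into a polylogarithmic sample bound.

**Corollary 1 (Demonstrations).** Let Assumptions 1 and 2 hold, fix $w\le\bar w$, and let $\delta\in(0,1)$. Let $\mathcal H$ be finite and contain a controller that reproduces the expert on $\mathcal S_w$. Solve (2) with

$$N\ge C\log(2|\mathcal H|/\delta)\,\log^{Q-1}(2+T/\delta) \tag{9}$$

independent uniform states from $\mathcal S_w$. Then a dither-and-average implementation has total risk at most $\delta$ from each $x_0\in\mathcal C$.

*Proof.* The minimizer has zero training loss, and hence no violation on the sample. Put $\varepsilon=\log(2|\mathcal H|/\delta)/N$. The probability that some controller with $\mathcal V_w>\varepsilon$ shows no violation is at most $|\mathcal H|e^{-N\varepsilon}=\delta/2$. By (9), the bound (7) is also at most $\delta/2$. $\square$

For a network stored in $B$ bits, $\log|\mathcal H|\le B$. The same proof also certifies a network of any size, however it was trained. Test it on $N$ fresh states, with $N$ as in (9) for $|\mathcal H|=1$. The probability that it shows no violation and then fails by time $T$ is at most $\delta$.

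Accuracy in the interior transfers the rest of the expert's behavior as well.

**Corollary 2 (Tracking the expert).** In the setting of Theorem 1, suppose also that $k$ is continuous and $\mathcal C_{\bar w}\subset\mathcal O$. In place of $\mathcal V_w\le\varepsilon$, suppose that the mean squared imitation error for $x$ uniform on $\mathcal C_w$ is at most $\varepsilon$. For each $\eta>0$, the parameters can be chosen so that the state stays in $\mathcal C_w$ until time $T$ and

$$\|u(t)-k(x(t))\|\le\eta\qquad(\eta\le t\le T),$$

except on an event whose probability is bounded as in (7). The constants now also depend on $k$ and $\eta$.

*Proof.* Flag a frame in $\mathcal C_w$ if its input error exceeds $\min\{\eta/4,a/(2G)\}$. Then $\int\varphi\le C\varepsilon$, and every violation in $\mathcal S_w$ is flagged. Repeat the proof of Theorem 1(i) with $\mathcal X=\mathcal C_{w/2}$. Decrease $\sigma$ and $3\gamma$ to at most $\eta/(4\operatorname{diam}U)$. Take $H\le\eta/2$ so small that $k(x(t))$ varies by at most $\eta/4$ in time $4H$.

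After an epoch that is not faulty, the input error has four sources: unflagged frames, flagged frames, motion of the state, and dither. Each contributes at most $\eta/4$. $\square$

We now turn to optimality. A lower bound requires that the controller has some need for its sensor.

**Assumption 3 (Feedback is needed).** No single $u\in U$ satisfies $\dot h(x,u)\ge0$ for all $x\in\partial\mathcal C$.

**Theorem 2 (Optimality).** Let Assumptions 1–3 hold. There are $w_0,C>0$, a class $\mathcal H$ of at most $m+1$ learned controllers, and $k_\theta\in\mathcal H$ such that the following hold for $w\le w_0$ and $T\ge Cw$. All sensors below are noiseless.

(i) For every $\varepsilon\in(0,1]$ and every end-to-end controller, there are a sensor and $x_0\in\mathcal C$ for which $k_\theta$ has $\mathcal V_w,\mathcal L_w\le\varepsilon$ and

$$\mathcal R_w(T,x_0)\ge\exp\big(-C-Cw\,\varepsilon^{-1/(Q-1)}\big).$$

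(ii) Consider any randomized algorithm that knows $f,g,h$ and $\mathcal H$, requests demonstrations at $N$ adaptively chosen states, and returns an end-to-end controller. There are a sensor, an expert realized by $\mathcal H$ with margin $a/2$, and $x_0\in\mathcal C$ for which its total risk is at least

$$\exp\big(-C-C(w^{Q-1}N)^{1/Q}\big).$$

(iii) If the controller in (i) is deterministic, one can have $\mathcal V_w=\mathcal L_w=0$ and risk $1$. If Assumption 2 is replaced by $Q(x)=\infty$ for all $x$, then for any controller one can have $\mathcal V_w=\mathcal L_w=0$ and risk at least $1/(m+1)$.

*Proof.* We construct a sensor that goes blank along an escaping trajectory, and then count how many such sensors are needed.

*Step 1: No input signal is safe from all initial states.* The compact convex sets $\{u\in U:\dot h(x,u)\ge0\}$, for $x\in\partial\mathcal C$, have empty intersection. By Helly's theorem, this is already true for some $p_1,\dots,p_J\in\partial\mathcal C$ with $J\le m+1$. The minimax theorem gives convex weights $\alpha_i$ and $b>0$ such that

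$$\sum_i\alpha_i\dot h(p_i,u)\le-2b\qquad\text{for all }u\in U.$$

Choose closed Euclidean balls $\mathcal N_i\subset\mathcal O$ centered at $p_i$ on which $|\dot h(x,u)-\dot h(p_i,u)|\le\min\{b,a/2\}$ for all $u\in U$. Let $A_i$ be the part of the concentric ball of half the radius where $0\le h\le w$. Set $T_0=3w/b$.

For small $w$, we have $\operatorname{vol}A_i\ge cw$. Moreover, every trajectory of duration $T_0$ from $A_i$ lies in $\mathcal N_i$, together with its $2w$-neighborhood in the distance $d$. If trajectories $x^i$ start in $A_i$ and share one input signal, then

$$\sum_i\alpha_ih(x^i(T_0))\le w-bT_0=-2w .$$

So at least one of them leaves $\mathcal C_w$.

*Step 2: Sensors and traps.* For a measurable set $E$, let $o_E(x)=(x,0)$ outside $E$. On $E$, let $o_E$ return the blank frame $\bot=(0,1)$. Let $\mathcal H=\{k_1,\dots,k_J\}$, where $k_i(x,0)=k(x)$ and $k_i$ returns $k(p_i)$ on all other frames. If $E\subset\mathcal N_i$, the expert $k_i\circ o_E$ has margin $a/2$. Call this instance $(i,E)$.

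Run the algorithm with $E=\emptyset$, where its data do not depend on $i$. Then show the returned controller only blank frames. This defines $N$ query states and an input signal as functions of one random seed, which includes the randomness used at deployment. Given initial states in $A_1,\dots,A_J$, it also defines paths $x^i$ on $[0,T_0]$.

Call $(i,E)$ a *trap* for the seed if $x^i$ leaves $\mathcal C_w$ and the set $E\subset\mathcal N_i$ contains this path but no query. On that instance, the same seed produces the same queries and the same controller. By induction over frames, it also produces the same input, so the system leaves $\mathcal C_w$. It thus suffices to find one instance that is a trap with large enough probability.

*Step 3: Few queries are near the paths.* Fix the seed and draw $x^i(0)$ uniformly from $A_i$. By Liouville's formula, $x^i(t)$ has density at most $C/w$. Paths are Lipschitz in $d$. So for $r\le w$, if a fixed point $y$ is within $2r$ of the path, then $x^i(t)\in B(y,Cr)$ at one of at most $Cw/r$ equally spaced times. By (4), this has probability at most

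$$(Cw/r)\cdot(C/w)\cdot Cr^Q=Cr^{Q-1}.$$

Fix $0<s\le w$ and put $r_j=2^{-j}s$. Let $W$ be the sum, over $i$ and $j\ge0$, of the number of queries within $2r_j$ of the path $x^i$. Since $Q\ge2$, we have $\mathbb EW\le CNs^{Q-1}$. Fix initial states for which the expectation over the seed alone obeys this bound. After doubling $C$, with probability at least $1/2$,

$$W\le CNs^{Q-1}. \tag{10}$$

*Step 4: Building a trap.* For each $i$ and $j$, fix a maximal $r_j$-separated subset of $\mathcal N_i$. The balls of radius $r_j$ about its points cover $\mathcal N_i$; call them the balls of *level $j$*. By Fact 2, they have bounded overlap, and each meets boundedly many balls of level $j+1$.

Take a seed satisfying (10) and an index $i$ whose path leaves $\mathcal C_w$. Classify the balls as follows.

- A ball of level $0$ is *active* if it meets the path.
- An active ball is *split* if it contains a query, and *kept* otherwise.
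- A ball of level $j+1$ is active if it meets both the path and a split ball of level $j$.

A query in a split ball of level $j$ is within $2r_j$ of the path. Hence at most $CW$ balls are split, and the process terminates. Let $E$ be the union of the kept balls. It lies in $\mathcal N_i$ and contains no query. Every point of the path lies in an active ball of level $0$, and a point of the path in a split ball lies in an active ball of the next level. So $E$ contains the path, and $(i,E)$ is a trap.

*Step 5: Counting traps.* Level $0$ is handled as in the entropy bound for Lipschitz functions [20]. Sample the path at time intervals $s$, and assign to each sample the first level-$0$ center within $s$ of it, in a fixed ordering. The initial state determines the first center, and each center leaves boundedly many choices for the next. Every active ball of level $0$ is centered within $Cs$ of one of these centers. So there are at most $Cw/s$ such balls, and at most $e^{Cw/s}$ possible collections of them.

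In total there are at most $C(w/s+W)$ active balls. List them level by level. For each, record whether it is kept and, if it is split, which adjacent balls of the next level are active. This word over a fixed finite alphabet, together with level $0$, determines $E$.

Thus, on the event (10), the trap belongs to a fixed family of at most $\exp(C(w/s+Ns^{Q-1}))$ instances. One of them is therefore a trap with probability at least

$$\exp\big(-C(w/s+Ns^{Q-1})\big). \tag{11}$$

*Step 6: Conclusion.* For (ii), take $s=\min\{w,(w/N)^{1/Q}\}$ in (11).

For (i), take $N=0$ and $k_\theta=k_1$. No ball is split, so $\operatorname{vol}E\le C(w/s)s^Q$. Outside $E$, the learned controller agrees with the original expert $k$. Hence $\mathcal V_w,\mathcal L_w\le Cs^{Q-1}$, and we take $s=\min\{w,c\,\varepsilon^{1/(Q-1)}\}$.

For (iii), a deterministic controller produces a single input signal from blank frames. Let $E$ be the escaping path from Step 1, which is null because $n\ge2$. Finally, suppose that $Q(x)=\infty$ everywhere. The escape argument of Step 1 does not use the rank condition. By Nagano's theorem [21], all paths from a fixed initial state lie in an immersed submanifold whose dimension is the rank of the Lie algebra there, which is less than $n$. Let $E$ be the union of these null sets for $J$ initial states as in Step 1. From one of these states, the risk is at least $1/J$. $\square$

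Theorems 1 and 2 match under Assumptions 1–3, for fixed $w\le w_0$ and fixed $T\ge Cw$. As $\varepsilon\to0$, the best worst-case risk at loss $\varepsilon$ is

$$\exp\big(-\Theta(\varepsilon^{-1/(Q-1)})\big).$$

For experts with margin $a/2$, realized by classes whose size is bounded by a fixed number at least $m+1$, the minimax number of demonstrations for total risk $\delta\to0$ is

$$\Theta\big(\log^Q(1/\delta)\big).$$

When $\bar Q=Q$, the linear dependence on $w$ in the exponent of (8) is also optimal.

## V. Examples

We compute the exponents for the two systems simulated in [1], and then describe the scope of the results.

### A. Inverted Pendulum

Let $x=(\vartheta,\omega)$, $f=(\omega,\sin\vartheta)$ and $g=(0,1)$. Take $h=h_0-x^\top Px$ with $P\succ0$ and $P_{12}>0$, and choose $h_0>0$ so that $|\vartheta|\le\pi/4$ on $\mathcal C$.

At collar points where $L_gh=0$,

$$L_fh=2P_{12}\det(P)\,\vartheta^2/P_{22}^2>0 .$$

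By compactness, Assumption 1 holds when $U$ is a large enough symmetric interval. Since $\det(f,g)=\omega$ and $[g,f]=(1,0)$, Assumption 2 holds with $Q=2$ and $\bar Q=3$. At a boundary point with $\omega=0$,

$$\dot h(x,u)+\dot h(-x,u)=-4P_{12}\,\vartheta\sin\vartheta<0,$$

so Assumption 3 holds. For a fixed thin collar and horizon, the optimal risk is therefore $e^{-\Theta(1/\varepsilon)}$, and the minimax number of demonstrations is $\Theta(\log^2(1/\delta))$.

### B. Race Car

For the unicycle, $f=0$, $g_1=(\cos\vartheta,\sin\vartheta,0)$ and $g_2=(0,0,1)$. The sideways direction first appears in $[g_2,g_1]$, so $Q=\bar Q=1+1+2=4$.

Consider any barrier and input set satisfying Assumptions 1 and 3. For small $w$, large $w\varepsilon^{-1/3}$ and a horizon that is a large fixed multiple of $w$, the optimal risk is $\exp(-\Theta(w\varepsilon^{-1/3}))$. For fixed $w$, the minimax number of demonstrations is $\Theta(\log^4(1/\delta))$. The exponent exceeds the state dimension because the car cannot move sideways.

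### C. Scope of the Results

The guarantees are probabilistic and concern the implementation of Definition 3. Theorem 2 shows that, without regularity of the sensor, both randomization and a positive risk are unavoidable. When a Lipschitz constant is known and a fine enough grid is available, [1] gives deterministic invariance instead.

Our constants come from compactness arguments. They are not explicit and may grow rapidly with the state dimension. The lower bounds establish the dependence on $\varepsilon$ and $\delta$; we do not claim that the dependence on $T$ or $|\mathcal H|$ is optimal. Finally, the sensor must have the same law in training and deployment, and process disturbances are not covered.

## References

[1] R. K. Cosner, Y. Yue, and A. D. Ames, "End-to-end imitation learning with safety guarantees using control barrier functions," arXiv:2212.11365, 2022.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, 2017.

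[3] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Systems Letters*, vol. 3, 2019.

[4] A. Robey, H. Hu, L. Lindemann, H. Zhang, D. V. Dimarogonas, S. Tu, and N. Matni, "Learning control barrier functions from expert demonstrations," arXiv:2004.03315, 2020.

[5] S. Dean and B. Recht, "Certainty equivalent perception-based control," arXiv:2008.12332, 2020.

[6] S. Liu, D. Liberzon, and V. Zharnitsky, "Almost Lyapunov functions for nonlinear systems," *Automatica*, vol. 113, 2020.

[7] N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, and V. Sindhwani, "Learning stability certificates from data," arXiv:2008.05952, 2020.

[8] S. Ross, G. Gordon, and J. A. Bagnell, "A reduction of imitation learning and structured prediction to no-regret online learning," *AISTATS*, 2011.

[9] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," *NeurIPS*, 2024.

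[10] S. B. Gadipudi, S. Sojoudi, and C. J. Tomlin, "Distilling safety filters for filter-free multi-agent RL," arXiv:2611.19190, 2026.

[11] A. Koochakzadeh and J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518, 2026.

[12] T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, and M. Simchowitz, "Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control," arXiv:2507.09061, 2025.

[13] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, and R. Tedrake, "Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior," *NeurIPS*, 2023.

[14] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Computer and System Sciences*, vol. 47, 1993.

[15] J. Cohen, E. Rosenfeld, and J. Z. Kolter, "Certified adversarial robustness via randomized smoothing," *ICML*, 2019.

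[16] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Automatic Control*, vol. 21, 1976.

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, 1996.

[18] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Mathematica*, vol. 155, 1985.

[19] E. D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *J. Nonlinear Science*, vol. 12, 2002.

[20] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, 1959.

[21] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Mathematical Society of Japan*, vol. 18, 1966.
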